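# Cores of Games With Restricted Cooperation via Shortest Walks

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sandwich theorem of Faigle (1989) decides when an additive function fits between two real functions on an arbitrary collection of subsets of a finite set. We give a short, self-contained proof that uses no duality, no separation theorem and no elimination of variables. The condition of the theorem excludes negative cycles in a finite grid, and the averaged gradient of the interpolated shortest-walk potential is a solution. The same formula covers the non-negative case and yields the core theorems for finite games with restricted cooperation.

*Zusammenfassung:* Der Sandwichsatz von Faigle (1989) entscheidet, wann auf einem beliebigen System von Teilmengen einer endlichen Menge eine additive Funktion zwischen zwei reelle Funktionen passt. Wir geben einen kurzen, in sich geschlossenen Beweis ohne Dualität, Trennungssätze und Elimination von Variablen. Die Bedingung des Satzes schließt negative Kreise in einem endlichen Gitter aus, und der gemittelte Gradient des interpolierten Potentials ist eine Lösung. Dieselbe Formel erfasst den nichtnegativen Fall und liefert die Existenzsätze für Kerne endlicher Spiele mit beschränkter Kooperation.

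*Key words:* games, restricted cooperation, core, sandwich theorem, potentials.

## 1 Introduction

In a game with restricted cooperation only certain sets of players may form coalitions, and these sets need not be closed under any operation. Faigle (1989) showed that, for finitely many players, the theorem of Bondareva (1963) and Shapley (1967) on the core survives in this generality. His main result, from which the core theorems follow, is a sandwich theorem. An additive function fits between two set functions unless two lists of coalitions, covering every player equally often, show that it cannot.

Faigle's proof applies the duality theorem of linear programming, replaces the real dual variables by rational ones, and clears denominators. A complete argument along these lines must include a proof of duality or of Farkas' lemma. The short geometric proofs of that lemma (Komornik 1998, Kager 2022) have to establish that a finitely generated cone contains a point nearest to a given one, and they leave the passage to integers still to be done. The algebraic proofs use pivoting (Avis and Kaluzny 2004) or induction (see von Stengel 2022). The most direct earlier route we know is Fourier–Motzkin elimination (see Kuhn 1956), which can be carried out with integer multipliers. It is also brief, but it is recursive. For each player it builds a new system of inequalities, which is no longer a system of bounds on coalitions, and afterwards it recovers the coordinates one at a time.

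In this paper we write the solution down in one formula. We read each of the given inequalities as a step in a grid, with its right-hand side as the cost. Faigle's condition then guarantees that no closed walk has negative cost, so cheapest walks exist. We interpolate their costs and average the gradient, and each inequality is checked by a single integration. There is no induction on players or coalitions, no derived system of inequalities, and no real multiplier to be made integral. The signed and the non-negative case are proved together.

The only facts used without proof are the fundamental theorem of calculus and the interchange of integrations for a continuous function on a cube. Unlike elimination, the argument depends on the left-hand sides having integer coefficients, as they do for set functions. It does not give Farkas' lemma for arbitrary real matrices, nor an efficient algorithm.

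Section 2 contains the proof, and Section 3 draws the consequences for cores.

## 2 The Sandwich Theorem

Let $S$ be a finite non-empty set. For $A\subseteq S$ let $1_A\in\mathbb{R}^S$ be the indicator vector of $A$, and for $x\in\mathbb{R}^S$ put $x(A)=1_A\cdot x$. Let $\mathcal G$ and $\mathcal F$ be non-empty collections of subsets of $S$, and let $g:\mathcal G\to\mathbb{R}$ and $f:\mathcal F\to\mathbb{R}$ be arbitrary. We ask for a vector $x$ with

$$g(A)\le x(A)\quad\text{for all }A\in\mathcal G,\qquad x(B)\le f(B)\quad\text{for all }B\in\mathcal F. \tag{1}$$

Lists of sets may contain repetitions and may be empty.

*Theorem 1:* With $S$, $g$ and $f$ as above, the following hold.

a) System (1) has a solution $x\in\mathbb{R}^S$ if and only if, for all $A_1,\dots,A_n\in\mathcal G$ and $B_1,\dots,B_m\in\mathcal F$,

$$\sum_{i=1}^n 1_{A_i}=\sum_{j=1}^m 1_{B_j}\quad\text{implies}\quad\sum_{i=1}^n g(A_i)\le\sum_{j=1}^m f(B_j).$$

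b) System (1) has a solution $x\ge 0$ if and only if, for all $A_1,\dots,A_n\in\mathcal G$ and $B_1,\dots,B_m\in\mathcal F$,

$$\sum_{i=1}^n 1_{A_i}\le\sum_{j=1}^m 1_{B_j}\quad\text{implies}\quad\sum_{i=1}^n g(A_i)\le\sum_{j=1}^m f(B_j).$$

Theorem 1 of Faigle (1989) is the case $\mathcal G=\mathcal F$. There the empty set has value $0$ and, in part b), plays the role of our empty list. In part a) an empty list can only be matched by copies of $\emptyset$, so under that convention it adds no condition.

*Remark:* The ingredients of the proof are known. The potential $p$ below is the classical one for graphs without negative cycles (Gallai 1958; see Gershuni 2026 for a recent account). Averaging increments to obtain an additive function is the idea behind the invariant-mean approach to sandwich theorems of the type of Kaufman (1966); see Gajda and Kominek (1991) and Badora (2005). Here a finite integral takes the place of the invariant mean. Formula (5) resembles Owen's (1972) expression for the Shapley value, which integrates the gradient of the multilinear extension along the single direction $1_S$. The computation that follows (5) is the differentiation rule for box splines (de Boor and Höllig 1982). We have not found these ingredients combined into a proof of Theorem 1. □

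*Proof of Theorem 1:* Both conditions are necessary, since a solution $x$ gives

$$\sum_i g(A_i)\le\sum_i x(A_i)\le\sum_j x(B_j)\le\sum_j f(B_j).$$

The middle relation is an equality in a), and follows from $x\ge0$ in b).

For sufficiency, list the required inequalities as

$$d_k\cdot x\le c_k\qquad(k=1,\dots,r). \tag{2}$$

The pairs $(d_k,c_k)$ are $(-1_A,-g(A))$ for $A\in\mathcal G$ and $(1_B,f(B))$ for $B\in\mathcal F$, together with $(-1_{\{s\}},0)$ for $s\in S$ in case b). In either case the hypothesis says: *if the vectors in a list of these pairs sum to $0$, then the numbers have a non-negative sum.*

Let $K=[-r,r]^S$ and $Q=K\cap\mathbb{Z}^S$. Allow a step from $u$ to $u+d_k$, at cost $c_k$, whenever both points are in $Q$. By hypothesis every closed walk has non-negative cost, so cutting a closed part out of a walk never raises its cost. As $Q$ is finite, there is therefore a least cost $p(u)$ among all walks that end at $u$, with any starting point and any number of steps, possibly none. Appending a step to a cheapest walk shows that

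$$p(u+d_k)-p(u)\le c_k\qquad\text{if } u,\ u+d_k\in Q. \tag{3}$$

Next we interpolate. Let $\theta(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\theta(t)=0$ otherwise, and put

$$\varphi(w)=\prod_{s\in S}\theta(w_s),\qquad P(w)=\sum_{u\in Q}\varphi(w-u)\,p(u)\qquad(w\in\mathbb{R}^S).$$

The function $P$ is continuously differentiable. The weights $\varphi(w-u)$, $u\in\mathbb{Z}^S$, are non-negative and sum to $1$, because $\cos^2+\sin^2=1$. If $w\in K$, every $u$ of positive weight lies in $Q$. Since $d_k$ is integral, $u+d_k$ has the same weight for $w+d_k$ as $u$ has for $w$. Summing over the $u$ of positive weight, we get from (3)

$$P(w+d_k)-P(w)=\sum_u\varphi(w-u)\,\bigl(p(u+d_k)-p(u)\bigr)\le c_k\qquad\text{if } w,\ w+d_k\in K. \tag{4}$$

Now define

$$x=\int_{[0,1]^r}\nabla P(t_1d_1+\dots+t_rd_r)\,dt_1\cdots dt_r. \tag{5}$$

To compute $d_k\cdot x$, integrate over $t_k$ first, with $w=\sum_{l\ne k}t_ld_l$ held fixed. Both $w$ and $w+d_k$ lie in $K$, because the vectors $d_l$ have entries $0,\pm1$. Hence (4) gives

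$$\int_0^1 d_k\cdot\nabla P(w+t_kd_k)\,dt_k=P(w+d_k)-P(w)\le c_k.$$

Integration over the other variables yields $d_k\cdot x\le c_k$. Thus $x$ solves (2). □

The differences of $p$ alone would not do. Take $S=\{1,2,3\}$ and $f=g=1$ on the three 2-element subsets. Then $p$ is integer-valued, whereas the only solution of (1) is $(\tfrac12,\tfrac12,\tfrac12)$.

Since the two collections in Theorem 1 may differ, equality constraints need no further work.

*Corollary 2:* Let $\mathcal L$ be any non-empty subcollection of $\mathcal G$. There is an $x\in\mathbb{R}^S$ with

$$x(A)\ge g(A)\quad\text{for all }A\in\mathcal G,\qquad x(L)=g(L)\quad\text{for all }L\in\mathcal L$$

if and only if, for all $A_1,\dots,A_n\in\mathcal G$ and $L_1,\dots,L_m\in\mathcal L$,

$$\sum_{i=1}^n1_{A_i}=\sum_{j=1}^m1_{L_j}\quad\text{implies}\quad\sum_{i=1}^n g(A_i)\le\sum_{j=1}^m g(L_j).$$

There is such an $x$ with $x\ge0$ if and only if the same implication holds with $\le$ in place of $=$ in its premise.

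*Proof:* Apply Theorem 1 with $\mathcal F=\mathcal L$ and with $f$ the restriction of $g$ to $\mathcal L$. □

This contains Corollaries 2 and 3 of Faigle (1989), where $\mathcal L$ is also required to contain $S$ and to satisfy an intersection condition.

## 3 Cores of Games With Restricted Cooperation

*Definition:* A *game with restricted cooperation* consists of a finite non-empty set $S$ of players, a collection $\mathcal G$ of feasible coalitions with $S\in\mathcal G$, and a function $v:\mathcal G\to\mathbb{R}$, where $v(\emptyset)=0$ if $\emptyset\in\mathcal G$. Its *core* is

$$C(v)=\{x\in\mathbb{R}^S:\ x(S)=v(S),\ x(A)\ge v(A)\text{ for all }A\in\mathcal G\}.$$

The game is *exact* if for each $A\in\mathcal G$ some $x\in C(v)$ has $x(A)=v(A)$.

We can now read off Theorems 4, 6 and 5 of Faigle (1989), in that order. The first extends the theorem of Bondareva (1963) and Shapley (1967), and the last extends a theorem of Schmeidler (1972) for finite games.

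*Theorem 3:* Let $(S,\mathcal G,v)$ be a game with restricted cooperation. In each statement, $A_1,\dots,A_n$ ranges over all lists of members of $\mathcal G$.

a) $C(v)\neq\emptyset$ if and only if, for all integers $m\ge1$,

$$\sum_{i=1}^n1_{A_i}=m\,1_S\quad\text{implies}\quad\sum_{i=1}^n v(A_i)\le m\,v(S).$$

b) $C(v)$ contains a non-negative vector if and only if, for all integers $m\ge1$,

$$\sum_{i=1}^n1_{A_i}\le m\,1_S\quad\text{implies}\quad\sum_{i=1}^n v(A_i)\le m\,v(S).$$

c) The game is exact if and only if, for all $A\in\mathcal G$ and all integers $m,k\ge0$,

$$\sum_{i=1}^n1_{A_i}=m\,1_S+k\,1_A\quad\text{implies}\quad\sum_{i=1}^n v(A_i)\le m\,v(S)+k\,v(A).$$

*Proof:* Use Corollary 2 with $g=v$. For a) and b) take $\mathcal L=\{S\}$. The case $m=0$ may be omitted, since it forces every $A_i$ to be empty. For c) take $\mathcal L=\{A,S\}$ for each $A\in\mathcal G$ in turn. □

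In each case the core vector whose existence is asserted is given by (5).
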